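# From Influence Functionals to Estimating Equations in Semi-Supervised Learning: When Density-Ratio Weighting Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakita (2014) reconstructed a density-ratio weighted estimating equation (DRESS) from a semi-supervised influence function given at one distribution. He left open the case where the influence function is a functional of the unknown distribution. We solve this problem for smooth estimating equations on an arbitrary model, with asymptotics taken at each fixed distribution. One countable list of DRESS equations, from which a pilot sample selects, attains a given functional exactly when some estimator attains it and a rank condition holds. Every safe functional satisfies the rank condition.

Next, we classify the functionals attained by weights that never see a label. For the mean of a square-integrable real label or a binary label with unrestricted conditional distribution, they are exactly the attainable functionals that are linear in the centered regression function. Label-free DRESS attains all of them. The same linear operator gives the influence function of these weights for other smooth estimating functions (bounded ones with bounded derivative, if the label is binary).

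## 1 Semi-Supervised Learning

We observe two independent samples
$$Z_i=(X_i,Y_i)\sim P\quad(i\le n),\qquad X'_j\sim Q\quad(j\le n'),$$
each i.i.d., where $Q$ always denotes the $X$-marginal of $P$. The input space $\mathscr X$ has a countably generated $\sigma$-field, and $n'=n'(n)$ satisfies $n/n'\to r\in[0,\infty)$. The model $\mathscr P$ is any set of joint distributions. The target $\alpha_P\in\mathbb R^d$ is defined by an estimating function $u(z;\alpha)\in\mathbb R^d$, such as the score of a possibly misspecified conditional model. We write $Pf$ for $\int f\,dP$.

**Assumption 1.** The function $u$ is continuously differentiable in $\alpha\in\mathbb R^d$, with Jacobian $\dot u$. There is a supervised estimator $\tilde\alpha_n$ such that, for each $P\in\mathscr P$:

1. $Pu(\alpha_P)=0$ and $P|u(\alpha_P)|^2<\infty$.
2. $|\dot u(z;\alpha)|\le H_P(z)$ for $\alpha$ near $\alpha_P$, where $PH_P<\infty$, and $J_P:=-P\dot u(\alpha_P)$ is nonsingular.
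3. $\sqrt n(\tilde\alpha_n-\alpha_P)=n^{-1/2}\sum_i\psi_P(Z_i)+o_p(1)$, where $\psi_P:=J_P^{-1}u(\cdot\,;\alpha_P)$.

## 2 Notations

The symbol $|\cdot|$ is the Euclidean or Frobenius norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$, whose centered elements form $L^2_0(Q)$. The empirical distributions of the $Z_i$, $X_i$ and $X'_j$ are $P_n$, $Q_n$ and $Q'_{n'}$. We put
$$f^\circ:=f-Qf,\qquad \bar\psi_P:=E[\psi_P\mid X],\qquad \bar u_P:=J_P\bar\psi_P,\qquad D_nf:=\sqrt n\,(Q'_{n'}f-Q_nf).$$
Then $E|D_nf|^2=(1+n/n')\|f^\circ\|^2$, and $D_nf$ converges in distribution to $\mathcal N(0,(1+r)\operatorname{Cov}f)$. In particular, $D_nf=o_p(1)$ only if $f^\circ=0$.

Fix finite partitions $\Pi_1=\{\mathscr X\},\Pi_2,\dots$, each refining the previous one, that generate the $\sigma$-field. Their members are *cells*. A *step function* is constant on the cells of some $\Pi_k$, and is *rational* if its values have rational coordinates. Conditional expectation given $\Pi_k$ is written $E_k$. By martingale convergence, $E_kf\to f$ in $L^2(Q)$.

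A functional is *estimable* if statistics of an i.i.d. sample converge to it in probability under every distribution in its domain. It is *uniformly estimable* if this convergence is uniform. An estimable functional of $Q$ must be estimated from inputs alone.

The *pilot sample* is $Z_1,\dots,Z_m$ with $m:=\lceil\sqrt n\rceil$. We also put $\Lambda:=\lceil\log(n+1)\rceil$. Bounding a maximum by a sum shows that
$$\max_{l\le\Lambda}E|\xi_l|^2\le c_n^2\quad\Longrightarrow\quad\max_{l\le\Lambda}|\xi_l|=O_p(c_n\sqrt\Lambda).\tag{1}$$

## 3 Background

DRESS weights the supervised equation by an estimated ratio of input densities (Sokolovska et al., 2008; Kawakita and Kanamori, 2013; Kawakita and Takeuchi, 2014). Kawakita (2014, Theorem 6) showed that a regular and asymptotically linear estimator has labeled and unlabeled influence functions
$$(\phi_1,\phi_2)=(\psi_P-a,\ \sqrt r\,a),\qquad a\in L^2_0(Q)^d.$$
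This is a two-sample form of the augmented class of Robins et al. (1994). His Theorem 13 goes in the other direction and builds a DRESS equation with a given influence function. That equation is made from $a$, and hence from the unknown $P$. His conclusion asks for an extension in which only the map $P\mapsto a_P$ is given.

Several results bear on this question. Klaassen (1987) showed, under local regularity conditions, that constructing an asymptotically linear estimator is equivalent to suitably estimating its influence function. Zrnic and Candès (2024), Ji et al. (2025) and van der Laan and van der Laan (2026) attain particular augmentations by learning them from labels. Xu et al. (2025) attain the efficient one for general targets under Hölder smoothness. Particular weights computed from inputs alone are studied by Chan et al. (2016) and Song et al. (2024). Bruns-Smith et al. (2023) give algebraic identities between linear balancing weights and linear regression.

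To our knowledge, these works do not answer the following questions.

- Which maps $P\mapsto a_P$ can DRESS attain on the whole model?
- Which of them can be attained by weights that never see a label?

Theorem 11 answers the first question under Assumption 1. Theorem 12 answers the second when the conditional distribution of a real or binary label is unrestricted and its mean is among the targets. Its main content is that a linear *limit* is enough. An estimator may use the labels in any nonlinear way, but if its augmentation is linear in the centered regression function, then label-free DRESS reproduces it.

### 3.1 Problem formulation

**Definition 1 (influence functional).** An influence functional is a family $a=(a_P)_{P\in\mathscr P}$ with $a_P\in L^2_0(Q)^d$. An estimator $T_n$ *attains* $a$ if, under every $P\in\mathscr P$,
$$\sqrt n(T_n-\alpha_P)=\sqrt nP_n\psi_P+D_na_P+o_p(1).\tag{2}$$
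We call $a$ *attainable* if some estimator attains it.

*Weights* are real statistics $w_1,\dots,w_n$ with sum $n$. They are *label-free* if they depend only on the $X_i$ and $X'_j$. Their estimator is a measurably chosen root of $\sum_iw_iu(Z_i;\alpha)=0$ nearest to $\tilde\alpha_n$, or $\tilde\alpha_n$ if there is no root. We say that the weights attain $a$ if this estimator does.

Let $s,t$ be rational step functions with values in the same $\mathbb R^{d'}$. Let $g(x;\eta)\propto\exp(\eta^Ts(x))$ be a density with respect to any fixed probability measure. The pair $(s,t)$ defines the DRESS equations
$$\sum_{i=1}^nu(Z_i;\alpha)\frac{g(X_i;\eta')}{g(X_i;\eta)}=0,\qquad\sum_{i=1}^n(t(X_i)-\eta)=0,\qquad\sum_{j=1}^{n'}(t(X'_j)-\eta')=0.\tag{3}$$
The resulting weights are positive and proportional to $\exp(s(X_i)^TD_nt/\sqrt n)$.

List all these pairs, in all dimensions, as $(s_l,t_l)_{l\ge1}$. By inserting zero pairs, arrange that $|s_l|,|t_l|\le l$ and that both functions are measurable for some $\Pi_k$ with at most $l$ cells. The list does not depend on $\mathscr P$, $u$ or $a$.

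A *selected DRESS* computes an index $\hat l\le\Lambda$ from the pilot sample and solves (3) with that pair on all the data. If $\hat l$ uses only $X_1,\dots,X_m$, we call it a *label-free DRESS*.

Each pair carries an operator
$$M_lf:=\operatorname{Cov}_Q(f,s_l)\,t_l^\circ,\qquad\|M_lf\|\le l^2\|f\|.$$
Operators act on vector functions componentwise.

Let $\Delta$ be the $\ell^1$ distance between $Q_m$ and $Q$ on the finest partition $\Pi_k$ with at most $\Lambda$ cells. Since $E\Delta\le\sqrt{\Lambda/m}$,
$$\Lambda^c\Delta=o_p(1)\quad\text{for every }c.\tag{4}$$
For $l\le\Lambda$, replacing $Q$ by $Q_m$ changes the covariances among $s_l$, $t_l$ and any fixed step functions by $O(\Lambda^2\Delta)$ for large $n$.

### 3.2 Class of all attainable influence functionals

We first extract information about $a$ from any estimator that attains it.

**Lemma 2.** *Let real statistics satisfy $S_n=D_nb_P+o_p(1)$ under every $P\in\mathscr P$, where $b_P\in L^2_0(Q)$. Then $\|b_P\|$ and $\langle b_P,1_A\rangle$ are estimable for every cell $A$. If all members of $\mathscr P$ share one conditional distribution of $Y$ given $X$, these functionals are estimable from inputs alone.*

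*Proof.* For a step function $\zeta$,
$$E_P\cos(S_k+D_k\zeta)\to\exp\{-(1+r)\|b_P+\zeta^\circ\|^2/2\}\qquad(k\to\infty).$$
Given $m$ observations, let $k$ be the largest integer with $k+n'(k)\le\sqrt m$. Form $\lfloor\sqrt m\rfloor$ disjoint data sets of sizes $(k,n'(k))$, discarding labels as needed, and average the cosine over them. Since $k\to\infty$ and the variance is at most $1/\lfloor\sqrt m\rfloor$, the average is consistent for the limit.

Thus $\|b_P+\zeta^\circ\|^2$ is estimable. Take $\zeta=0,\pm1_A$ and polarize. For the last claim, replace each cosine by its conditional expectation given the inputs. □

**Lemma 3 (selection).** *Let $\gamma_{lj}(P)\ge0$ for $l,j\ge1$, and let $\hat\gamma_{lj}\ge0$ be statistics of the pilot sample. Suppose that, for every $P$ and $j$,*
$$\max_{l\le\Lambda}|\hat\gamma_{lj}-\gamma_{lj}|=o_p(1),\qquad\inf_l\max_{i\le j}\gamma_{li}=0.$$
*Then the first minimizer $\hat l\le\Lambda$ of $\sum_j2^{-j}\min(1,\hat\gamma_{lj})$ satisfies $\gamma_{\hat lj}=o_p(1)$ for every $P$ and $j$.*

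*Proof.* By the first condition, the criterion differs from $\sum_j2^{-j}\min(1,\gamma_{lj})$ by $o_p(1)$, uniformly in $l\le\Lambda$. By the second, the minimum of the latter sum over $l\le\Lambda$ tends to zero. Hence its value at $\hat l$ is $o_p(1)$. □

The *discrepancies* between functions $h'$ and $h$ are the countably many numbers
$$\big|\,\|h'\|-\|h\|\,\big|,\qquad|\langle h'-h,1_A\rangle|\quad(A\text{ a cell}).$$
For vector functions we take the discrepancies of all components.

**Lemma 4.** *Fix $P$. Let $h,h_1,h_2,\dots\in L^2_0(Q)$ with $\|h_l\|=O(l^2)$, and let $\hat l\le\Lambda$ be computed from the pilot sample.*

1. *If every discrepancy between $h_{\hat l}$ and $h$ is $o_p(1)$, then $\|h_{\hat l}-h\|=o_p(1)$.*
2. *If $\|h_{\hat l}-h\|=o_p(1)$, then $D_nh_{\hat l}=D_nh+o_p(1)$.*

*Proof.* We have $\|h_{\hat l}-h\|^2=\|h_{\hat l}\|^2-\|h\|^2-2\langle h_{\hat l}-h,h\rangle$. The inner product with $E_kh$ in place of the last $h$ is $o_p(1)$. This replacement costs at most $(2\|h\|+o_p(1))\|h-E_kh\|$. Letting $k\to\infty$ proves part 1.

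By (1), the pilot observations contribute $O_p(\Lambda^{5/2}\sqrt{m/n})=o_p(1)$ to $D_n(h_{\hat l}-h)$. Given the pilot sample, the remaining terms have mean zero and total variance at most $(1+n/n')\|h_{\hat l}-h\|^2$. Chebyshev's inequality proves part 2. □

These lemmas give the following version of Klaassen's principle, which we use as a tool.

**Proposition 5.** *Under Assumption 1, $a$ is attainable if and only if $\|b_P\|$ and $\langle b_P,1_A\rangle$ are estimable for every component $b_P$ of $a_P$ and every cell $A$.*

*Proof.* For necessity, apply Lemma 2 to the components of $\sqrt n(T_n-\tilde\alpha_n)$.

For sufficiency, treat each component separately. Let $h_l$ be the first coordinate of $t_l^\circ$. These functions are dense in $L^2_0(Q)$. By (4), their discrepancies from $b_P$ can be estimated uniformly in $l\le\Lambda$. Lemmas 3 and 4 give $D_nh_{\hat l}=D_nb_P+o_p(1)$. The left side is a statistic because the centering cancels. Add $D_nh_{\hat l}/\sqrt n$ to the corresponding component of $\tilde\alpha_n$. □

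### 3.3 Linear influence functionals

Let $\mathscr Q$ be any set of input distributions. The label takes values in $\mathbb R$ (*regression*) or in $\{-1,1\}$ (*classification*). Let $\mathscr P(\mathscr Q)$ consist of all $P$ with $Q\in\mathscr Q$ and $EY^2<\infty$. The *mean problem* has this model, $u=y-\alpha$, and the sample mean as $\tilde\alpha_n$.

For fixed $Q$, the regression function $f_P:=E[Y\mid X]$ ranges over
$$F_Q:=L^2(Q)\ \text{ in regression},\qquad F_Q:=\{f\in L^2(Q):|f|\le1\}\ \text{ in classification}.$$
Let $V_Q$ be the span of $F_Q$. We call $a$ *linear* if
$$a_P=K_Qf_P$$
for linear maps $K_Q:V_Q\to L^2_0(Q)$ with $K_Q1=0$. No continuity is assumed.

**Lemma 6.** *Suppose that label-free weights attain $a$ in the mean problem. Then $a$ is linear. Moreover, let $P\in\mathscr P(\mathscr Q)$ and $\varphi\in L^2(P)$, with $\varphi$ bounded in classification. Writing $\bar\varphi=E[\varphi\mid X]$, we have*
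$$P_n(w-1)^2\varphi^2=o_p(1),\qquad\sqrt nP_n(w-1)\varphi=D_nK_Q\bar\varphi+o_p(1).\tag{5}$$

*Proof.* Put $c_i=(w_i-1)/\sqrt n$, so that $\sum_ic_i=0$. The hypothesis says that $\sum_ic_iY_i=D_na_P+o_p(1)$ for every $P$.

Fix $Q$. Take any $\tau\in L^2(Q)$ in regression, and $\tau=1$ in classification. Consider $Y=\tau(X)\epsilon$, where $\epsilon$ is an independent symmetric sign. Reversing all signs preserves the distribution of the data and the value of $D_na_P$. Hence $S:=\sum_ic_i\tau(X_i)\epsilon_i=o_p(1)$.

Given the inputs, $S$ has second moment $v=\sum_ic_i^2\tau(X_i)^2$ and fourth moment at most $3v^2$. By the Paley–Zygmund inequality, $S^2\ge v/4$ with conditional probability at least $3/16$. Therefore $v=o_p(1)$. This conclusion involves only the inputs, so it holds under every $P$ with marginal $Q$.

Now $E[\varphi^2\mid X]$ is at most a constant times $\tau^2$ for some such $\tau$. Conditioning on the inputs and applying Markov's inequality gives
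$$\sum_ic_i^2\varphi(Z_i)^2=o_p(1),\qquad\sum_ic_i\{\varphi(Z_i)-\bar\varphi(X_i)\}=o_p(1).$$
The first relation is the first part of (5). The second, with $\varphi=y$, gives
$$\sum_ic_if_P(X_i)=D_na_P+o_p(1).$$

This relation also involves only the inputs, so we may combine its instances for distributions $P^{(k)}$ with the same marginal. If a finite sum $\sum_k\lambda_kf_{P^{(k)}}$ is constant, then $D_n\sum_k\lambda_ka_{P^{(k)}}=o_p(1)$, and so $\sum_k\lambda_ka_{P^{(k)}}=0$. Thus $f_P\mapsto a_P$ extends to a well-defined linear map $K_Q$ with $K_Q1=0$. It satisfies $\sum_ic_if(X_i)=D_nK_Qf+o_p(1)$ for every $f\in V_Q$. Taking $f=\bar\varphi$ completes (5). □

For the converse, we need a bound on $K_Q$ that can be found without labels. The next lemma uses the enumeration idea behind the tests of Cover (1973) and Dembo and Peres (1994).

**Lemma 7.** *Let $\mathscr Q=\bigcup_{k\ge1}\mathscr Q_k$, where $\mathscr Q_k=\{Q:p_{ki}(Q)\le0\text{ for all }i\ge1\}$ and every $p_{ki}$ is uniformly estimable. Then some statistic equals $k(Q):=\min\{k:Q\in\mathscr Q_k\}$ with probability tending to one under each $Q$.*

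*Proof.* Choose $i_m\to\infty$ so slowly that, with probability tending to one uniformly in $Q$, we have $|\hat p_{ki}-p_{ki}|\le1/i_m$ for all $k,i\le i_m$. Select the first $k\le i_m$ such that $\hat p_{ki}\le1/i_m$ for all $i\le i_m$, or $1$ if there is none.

On this event, $k(Q)$ passes for large $m$. Each of the finitely many smaller indices has some $p_{ki}(Q)>0$, so it fails for large $m$. □

The following proof adapts the category argument of the Banach–Steinhaus and Vitali–Hahn–Saks theorems. The additional point is that a ball supplied by that argument can be identified from inputs.

**Theorem 8 (estimable uniform boundedness).** *Suppose that $a$ is linear and attainable in the mean problem. Then:*

**(E)** *For all cells $A,B$, the numbers $\|K_Q1_A\|$ and $\langle K_Q1_A,1_B\rangle$ are estimable functionals of $Q$.*

**(U)** *For every $j\ge1$, there is an estimable functional $N_j(Q)\in[0,\infty)$ such that*
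$$\|K_Qf\|\le1/j+N_j(Q)\|f\|\qquad\text{for all }f\in F_Q.$$

In regression, scaling shows that (U) just asks for an estimable upper bound on the operator norm $\|K_Q\|_{\rm op}$.

*Proof.* Let $T_n$ attain $a$, and put $S_n=\sqrt n(T_n-\tilde\alpha_n)$. For $f\in F_Q$, let $P_{Q,f}$ have marginal $Q$ and regression function $f$, with independent standard normal noise in regression. Under $P_{Q,f}$,
$$S_n=D_nK_Qf+o_p(1).$$
Lemma 2, applied to $\{P_{Q,1_A}:Q\in\mathscr Q\}$, gives (E).

For (U), fix $\varepsilon=1/(4j)$. For a rational step function $\zeta$ and an integer $n_0$, define
$$\pi_n(Q,f,\zeta):=\Pr\nolimits_{Q,f}(|S_n-D_n\zeta|>\varepsilon),$$
$$W_Q(\zeta,n_0):=\{f\in F_Q:\pi_n(Q,f,\zeta)\le\tfrac12\text{ for all }n\ge n_0\}.$$
The total variation distance between $P_{Q,f}$ and $P_{Q,f'}$ is at most $\|f-f'\|$. Hence $\pi_n$ is continuous in $f$, and $W_Q(\zeta,n_0)$ is closed.

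Moreover, $\pi_n\to\Pr(|\mathcal N(0,\sigma^2)|>\varepsilon)$, where $\sigma^2=(1+r)\|K_Qf-\zeta^\circ\|^2$. This limit is below $1/2$ if $\sigma\le\varepsilon$, and above $1/2$ if $\sigma\ge2\varepsilon$. By density of the $\zeta^\circ$, the countably many sets $W_Q(\zeta,n_0)$ cover $F_Q$. Also,
$$f\in W_Q(\zeta,n_0)\quad\Longrightarrow\quad\|K_Qf-\zeta^\circ\|\le2\varepsilon.\tag{6}$$

Let $F^*$ be the set of real rational step functions, restricted to $|f|\le1$ in classification. It is countable and dense in the complete space $F_Q$. By Baire's theorem, there are $\zeta$, $n_0$, $f_0\in F^*$ and a rational $\delta>0$ such that
$$\{f\in F_Q:\|f-f_0\|<\delta\}\subset W_Q(\zeta,n_0).$$
Call such a tuple a *certificate* for $Q$. By density and closedness, a tuple is a certificate exactly when
$$\min\{\delta^2-\|f-f_0\|^2,\ \pi_n(Q,f,\zeta)-\tfrac12\}\le0\qquad\text{for all }f\in F^*,\ n\ge n_0.$$

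For fixed $f\in F^*$, the labels in $\pi_n$ can be integrated out. Both entries of the minimum are therefore expectations of known bounded functions of finitely many inputs. Block averages estimate them uniformly. After enumerating all tuples, Lemma 7 shows that the first certificate for $Q$ is estimable, and so is its radius $\delta(Q)$.

Take this certificate, and let $h\in F_Q$ with $\|h\|<\delta$. The functions
$$f_1=f_0+h\,1\{f_0h\le0\},\qquad f_2=f_0-h\,1\{f_0h>0\}$$
belong to $F_Q$ and to the certified ball, and $h=f_1-f_2$. By (6), $\|K_Qh\|\le4\varepsilon$. If instead $\|h\|\ge\delta$, apply this bound to $\delta h/(2\|h\|)\in F_Q$ to get $\|K_Qh\|\le8\varepsilon\|h\|/\delta$. Thus (U) holds with $N_j(Q)=2/(j\delta(Q))$. □

## 4 Construction of Estimating Equations

We need two expansions. The first is the usual argument for estimating equations.

**Lemma 9.** *Let Assumption 1 hold at $P$. Suppose that real random $w_i$, not necessarily normalized, satisfy $P_n|w-1|H_P=o_p(1)$ and $P_nw\psi_P=o_p(1)$. Then their estimator satisfies, with probability tending to one,*
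$$(I+o_p(1))(\hat\alpha-\alpha_P)=P_nw\psi_P.$$

*Proof.* The roots are the fixed points of $\Phi(\alpha)=\alpha+J_P^{-1}P_nwu(\alpha)$. Its Jacobian is
$$J_P^{-1}\big[P_n(w-1)\dot u(\alpha)+P_n\{\dot u(\alpha)-\dot u(\alpha_P)\}+(P_n-P)\dot u(\alpha_P)\big].$$
On a small closed ball of radius $\rho$ about $\alpha_P$, its norm is at most
$$|J_P^{-1}|\,P\sup_{|\alpha-\alpha_P|\le\rho}|\dot u(\alpha)-\dot u(\alpha_P)|+o_p(1).$$
The first term tends to zero with $\rho$ by dominated convergence. Also, $\Phi(\alpha_P)-\alpha_P=P_nw\psi_P=o_p(1)$.

For each small $\rho$, therefore, $\Phi$ is a contraction of the ball into itself with probability tending to one. Its unique fixed point there is consistent, and hence is the root nearest to $\tilde\alpha_n$ with probability tending to one. Integrating the Jacobian along the segment from $\alpha_P$ to this root gives the claim. □

For a fixed system, an expansion of the following kind appears in Kawakita and Kanamori (2013). We need it along the growing list.

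**Lemma 10.** *Under Assumption 1, every selected DRESS satisfies*
$$(I+o_p(1))\sqrt n(\hat\alpha-\alpha_P)=\sqrt nP_n\psi_P+D_nM_{\hat l}\bar\psi_P+o_p(1).$$

*Proof.* Normalization does not affect the roots, so take $w_i=\exp\xi_i$ with $\xi_i=s_{\hat l}(X_i)^TD_nt_{\hat l}/\sqrt n$. By (1),
$$\max_{l\le\Lambda}|D_nt_l|=O_p(\Lambda^{3/2}),\qquad\max_{l\le\Lambda}|(P_n-P)\psi_Ps_l^T|=O_p(\Lambda^{3/2}/\sqrt n).$$
Thus $\max_i|\xi_i|=O_p(\Lambda^{5/2}/\sqrt n)$. Expanding the exponential gives
$$\sqrt nP_nw\psi_P=\sqrt nP_n\psi_P+(P\psi_Ps_{\hat l}^T)\,D_nt_{\hat l}+O_p(\Lambda^5/\sqrt n).$$
The middle term is $D_nM_{\hat l}\bar\psi_P$, which is $O_p(\Lambda^{5/2})$. Lemma 9 now applies. □

**Theorem 11 (universality of DRESS).** *Let Assumption 1 hold on an arbitrary model $\mathscr P$. An influence functional $a$ is attained by a selected DRESS if and only if it is attainable and satisfies the rank condition*
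$$v^T\bar\psi_P=0\ \text{ a.s.}\quad\Longrightarrow\quad v^Ta_P=0\ \text{ a.s.}\qquad(P\in\mathscr P,\ v\in\mathbb R^d).\tag{R}$$

*Proof.* If a selected DRESS attains $a$, then (2) and Lemma 10 give $D_na_P=D_nM_{\hat l}\bar\psi_P+o_p(1)$. If $v^T\bar\psi_P=0$, it follows that $D_nv^Ta_P=o_p(1)$. This proves (R).

Conversely, let $T_n$ attain $a$, and assume (R). Put
$$b_P:=J_Pa_P,\qquad G_l:=Pu(\alpha_P)s_l^T,\qquad h_l:=M_l\bar u_P=G_lt_l^\circ.$$
We verify the two conditions of Lemma 3 for the discrepancies between $h_l$ and $b_P$.

*Estimation.* As in the proof of Lemma 9, $\hat J_n:=-P_n\dot u(\tilde\alpha_n)$ is consistent for $J_P$. Hence
$$\hat J_n\sqrt n(T_n-\tilde\alpha_n)=D_nb_P+o_p(1),$$
and Lemma 2 estimates the required functionals of $b_P$.

Next, put $\hat G_l:=P_mu(\tilde\alpha_m)s_l^T$. By (1), the envelope $H_P$ and $\tilde\alpha_m-\alpha_P=O_p(m^{-1/2})$,
$$\max_{l\le\Lambda}|\hat G_l-G_l|=O_p(\Lambda^{3/2}/\sqrt m),\qquad\max_{l\le\Lambda}|G_l|=O(\Lambda).$$
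Together with (4), this shows that $G_l\operatorname{Cov}(t_l)G_l^T$ and $G_l\operatorname{Cov}(t_l,1_A)$ are estimated consistently, uniformly in $l\le\Lambda$. They give the required functionals of $h_l$.

*Approximation.* Let $\Gamma=\operatorname{Cov}\bar u_P$, with Moore–Penrose inverse $\Gamma^+$. If $\Gamma v=0$, then $(J_P^Tv)^T\bar\psi_P=0$, so $v^Tb_P=0$ by (R). Therefore $\Gamma\Gamma^+b_P=b_P$ almost surely.

The pair $s=\bar u_P$, $t=\Gamma^+b_P$ thus satisfies $\operatorname{Cov}(\bar u_P,s)t^\circ=b_P$. The left side is $L^2$-continuous in $(s,t)$. Approximating both functions by rational step functions gives $\inf_l\|h_l-b_P\|=0$.

Lemmas 3 and 4 now provide $\hat l$ with $D_nM_{\hat l}\bar u_P=D_nb_P+o_p(1)$ under every $P$. Multiply by $J_P^{-1}$ and apply Lemma 10. □

When $\mathscr P$ is a single point, every $a$ is attainable, which is the setting of Kawakita (2014, Theorem 13). The proof there uses full row rank of the covariance between $u$ and the score of $g$. That makes $\operatorname{Cov}\bar\psi_P$ nonsingular, so (R) holds automatically. Some condition is unavoidable: if $Y=0$ almost surely, every weighted mean is zero.

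The selection in Theorem 11 uses labels. We now determine when they can be dispensed with.

**Theorem 12 (label-free weights).** *Let $\mathscr Q$ be arbitrary, and let $a$ be an influence functional for the mean problem, in regression or classification. The following are equivalent.*

1. *Some label-free weights attain $a$.*
2. *The functional $a$ is linear, and some estimator attains it.*
3. *The functional $a$ is linear, and its operators $K_Q$ satisfy (E) and (U).*
4. *A label-free DRESS attains $a$.*

*Moreover, take any label-free weights attaining $a$. For every estimating function $u$ and every $P\in\mathscr P(\mathscr Q)$ at which Assumption 1 holds, with $\psi_P$ and $H_P$ bounded in classification, the same weights give*
$$\sqrt n(\hat\alpha-\alpha_P)=\sqrt nP_n\psi_P+D_nK_Q\bar\psi_P+o_p(1).\tag{7}$$

*Proof.* Lemma 6 gives $1\Rightarrow2$, Theorem 8 gives $2\Rightarrow3$, and $4\Rightarrow1$ is immediate. Assume 3. For $N\ge0$, define
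$$\omega_l(Q,N):=\sup\{\|M_lf\|-N\|f\|:f\in F_Q,\ \|f\|\le1\}.$$
We apply Lemma 3 to the following countable collection:

- the discrepancies between $M_l1_A$ and $K_Q1_A$, for all cells $A$;
- the numbers $(\omega_l(Q,N_j(Q))-1/j)_+$, for all $j$.

*Estimation.* By (E) and (4), each discrepancy can be estimated from the pilot inputs, uniformly in $l\le\Lambda$. The function $\omega_l$ is 1-Lipschitz in $N$, and $N_j$ is estimable. By (4), it therefore suffices to prove
$$\max_{l\le\Lambda}|\omega_l(Q_m,N)-\omega_l(Q,N)|=O\big((\Lambda^2+N)\sqrt\Delta\big).\tag{8}$$

In regression, $\omega_l=(\|M_l\|_{\rm op}-N)_+$. Let $\Sigma_s,\Sigma_t$ be the covariance matrices of $s_l,t_l$. Then $\|M_l\|_{\rm op}^2$ is the largest eigenvalue of $\Sigma_t^{1/2}\Sigma_s\Sigma_t^{1/2}$, and also of $\Sigma_s^{1/2}\Sigma_t\Sigma_s^{1/2}$. Replacing one covariance matrix at a time changes it by $O(\Lambda^4\Delta)$. This gives (8).

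In classification, the constraint $\|f\|\le1$ is automatic. Averaging $f$ over the cells of the partition that defines $\Delta$ preserves $M_lf$ and does not increase $\|f\|$. Under both $Q$ and $Q_m$, the supremum may thus be taken over the same set of step functions bounded by one. On this set, $\|M_lf\|^2$ changes by $O(\Lambda^4\Delta)$ and $\|f\|^2$ by at most $\Delta$. Again (8) follows.

*Approximation.* Fix $Q$ and put $K^{(k)}=E_kK_QE_k$. Since $E_k$ is a contraction that preserves $F_Q$, the operator $K^{(k)}$ satisfies every inequality in (U) with the same constants. Also, $K^{(k)}1_A\to K_Q1_A$ for each cell $A$.

Because $K_Q1=0$, we have $K^{(k)}f=\operatorname{Cov}(f,s)t^\circ$ with
$$s=(1_A)_{A\in\Pi_k},\qquad t=\big(E_kK_Q1_A/Q(A)\big)_{A\in\Pi_k},$$
where the coordinates of $t$ at null cells are zero. Rounding $t$ to rational values gives operators $M_l$ arbitrarily close to $K^{(k)}$ in operator norm. This verifies the second condition of Lemma 3.

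*Convergence.* The resulting $\hat l$ uses only inputs. By Lemma 4 and linearity, $\|(M_{\hat l}-K_Q)\zeta\|=o_p(1)$ for every step function $\zeta$. For $f\in F_Q$, the function $h=(f-E_kf)/2$ belongs to $F_Q$ and has norm at most one for large $k$. Consequently,
$$\|(M_{\hat l}-K_Q)f\|\le2\|M_{\hat l}h\|+2\|K_Qh\|+o_p(1)\le\frac4j+4N_j(Q)\|h\|+o_p(1).$$
Choose first $j$ and then $k$ large. This gives $\|(M_{\hat l}-K_Q)f\|=o_p(1)$. In the mean problem $M_l\bar\psi_P=M_lf_P$, so Lemmas 4 and 10 prove statement 4.

*Other estimating functions.* Apply the first part of (5) to $\varphi=\sqrt{H_P}$. By the Cauchy–Schwarz inequality,
$$P_n|w-1|H_P\le\{P_n(w-1)^2H_P\}^{1/2}(P_nH_P)^{1/2}=o_p(1).$$
Apply the second part of (5) to the components of $\psi_P$. Lemma 9 then yields (7). □

## 5 Safe and Efficient Influence Functionals and Their Estimators

An estimator attaining $a$ has asymptotic covariance
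$$\operatorname{Cov}(\psi_P-a_P)+r\operatorname{Cov}a_P=\operatorname{Cov}\psi_P-\frac{\operatorname{Cov}\bar\psi_P-\operatorname{Cov}\{\bar\psi_P-(1+r)a_P\}}{1+r}.$$
As in Kawakita (2014, Theorems 14 and 15), the *efficient* choice is $a_P=\bar\psi_P/(1+r)$. We call $a$ *safe* if the covariance never exceeds the supervised one, that is,
$$\|v^T\{\bar\psi_P-(1+r)a_P\}\|\le\|v^T\bar\psi_P\|\qquad\text{for all }P\text{ and }v.\tag{9}$$

**Corollary 13.**

1. *Under Assumption 1, every safe attainable functional is attained by a selected DRESS.*
2. *In the mean problem, the safe functionals attained by label-free weights are exactly*
$$a_P=\frac{(I-C_Q)f_P^\circ}{1+r},$$
*where $C_Q$ is a linear operator on $L^2_0(Q)$ of norm at most one, and $\|C_Q1_A^\circ\|$ and $\langle C_Q1_A^\circ,1_B\rangle$ are estimable functionals of $Q$ for all cells $A,B$. Such weights are safe for all $u$ and $P$ covered by (7).*
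3. *One label-free DRESS is efficient for all input distributions and all $u$ and $P$ covered by (7).*

*Proof.* Inequality (9) implies (R), which gives part 1.

For part 2, relate the operators by $C_Qf^\circ=f^\circ-(1+r)K_Qf$. Safety says that $\|C_Qf^\circ\|\le\|f^\circ\|$ on $F_Q$. By scaling and density, this means that $C_Q$ extends to a contraction of $L^2_0(Q)$. Then (U) holds with $N_j=2$. Since covariances of cell indicators are estimable, expanding the norms shows that (E) is equivalent to the stated condition on $C_Q$. Now apply Theorem 12. Applying the contraction to $v^T\bar\psi_P$ gives (9) for other $u$.

For part 3, let $\mathscr Q$ contain all distributions and take $C_Q=0$. □

Efficiency for one target can also be obtained by the familiar combination of consistent regression and sample splitting. Part 3 uses a single set of positive weights, computed before any label or target is supplied.

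To check our conditions in examples, we use a version of the classical topological criterion for consistency (Le Cam and Schwartz, 1960; Dembo and Peres, 1994). A function is of *Baire class one* if the preimage of every open set is a countable union of closed sets. Pointwise limits of continuous real functions have this property.

**Lemma 14.** *Let the members of $\mathscr Q$ have densities $q$ with respect to one locally finite Borel measure $\nu$ on a Euclidean space, with $\int q\log^+q\,d\nu<\infty$. Give $\mathscr Q$ the weak topology. A real functional $\theta$ on $\mathscr Q$ is estimable if and only if it is of Baire class one.*

*Proof.* Let $\mathscr Q_j$ be the set of $Q\in\mathscr Q$ such that $Q(O)\le c\,\nu(O)+j/\log c$ for all open $O$ and all $c>1$. These sets cover $\mathscr Q$, and they are closed by the portmanteau theorem.

Every Borel set lies between a closed set and an open set whose difference has arbitrarily small $\nu$-measure. Hence a weakly convergent sequence in $\mathscr Q_j$ converges on every Borel set. By induction, using Fubini's and Egorov's theorems, so do its $m$-fold products. If $\hat\theta_m$ is consistent, the functions $Q\mapsto E_Q\arctan\hat\theta_m$ are therefore continuous on $\mathscr Q_j$ and converge to $\arctan\theta$. Thus $\theta$ is of Baire class one on each closed set $\mathscr Q_j$, and hence on $\mathscr Q$.

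Conversely, metrize the weak topology by $\sum_k2^{-k}|Qf_k-Q'f_k|$ for suitable continuous $f_k$ bounded by one. The distance to a nonempty closed set is uniformly estimable by plugging in $Q_m$. For each $i$, cover $\mathscr Q$ by countably many closed sets on which $\theta$ oscillates by at most $2^{-i}$. Lemma 7 gives an estimable $\theta_i$ with $|\theta_i-\theta|\le2^{-i}$. Estimate $\theta=\theta_1+\sum_i(\theta_{i+1}-\theta_i)$ termwise, clipping the estimate of the $i$-th difference to $[-2^{1-i},2^{1-i}]$. □

On such models, (E) is a topological condition. In regression, (U) says that $\mathscr Q$ is a countable union of closed sets on each of which $\|K_Q\|_{\rm op}$ is bounded. The following examples, all in the mean problem, separate our conditions.

**Example 1: labels can be necessary.** Fix a cell $A$ with $0<Q(A)<1$ for some $Q\in\mathscr Q$, and let
$$a_P=\max\{\operatorname{Cov}(Y,1_A),0\}\,1_A^\circ/(1+r).$$
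This functional satisfies (9) and is attainable by Proposition 5, so a selected DRESS attains it. It is not linear, so no label-free weights do.

**Example 2: stratifying by clusters is unattainable.** Let $\mathscr Q$ consist of the distributions on $[0,1]$ with Lebesgue density at most $2$ whose support has one or two connected components. Put
$$K_Qf=\{E[f\mid\text{component}]-Qf\}/(1+r).$$
The functional is linear and safe, but no estimator attains it.

Indeed, suppose that one does, and take $f(x)=x$. By Lemma 2 on $\{P_{Q,f}\}$ and Lemma 14, $\theta(Q)=(1+r)\|K_Qf\|$ is of Baire class one. The distributions with full support form a dense $G_\delta$ in the weakly compact set of all densities bounded by $2$. Hence $\mathscr Q$ is a Baire space, and $\theta$ must have a continuity point.

However, $\theta=0$ on the dense set of distributions with full support. Those whose density is also bounded by a constant below $2$ are still dense. Remove from one of them a shrinking interval about its median, and renormalize. The resulting distributions eventually lie in $\mathscr Q$ and converge to the original one, while $\theta\to E|X-\operatorname{median}|\ge1/8$. Thus $\{\theta>1/9\}$ is also dense, a contradiction.

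**Example 3: (U) does not follow from (E).** Use dyadic partitions of $[0,1)$. For $\beta\in[1/4,3/4]$, let $Q^\beta$ spread masses $\beta$ and $1-\beta$ uniformly over the two halves. Enumerate the rational parameters as $\beta_1,\beta_2,\dots$, and let $h_k$ be the $(k+1)$-st Rademacher function. Put $K_Qf=k\langle f,h_k\rangle h_k$ at $Q=Q^{\beta_k}$, and $K_Q=0$ at irrational parameters.

Every $K_Q$ is bounded. For each cell $A$, the function $K_Q1_A$ is nonzero at only finitely many parameters, so (E) holds by Lemma 14. But (U) would force $N_1(Q^{\beta_k})\ge k-1$. Then $N_1$ would be unbounded on every interval, and hence not of Baire class one.

## 6 Conclusion

We extended Kawakita's reconstruction from one influence function to a functional of the distribution. For smooth estimating equations, selection from one countable list of DRESS equations attains exactly the attainable functionals that satisfy (R). In the mean problem, linearity is the only further requirement for attaining an attainable functional with label-free weights. The operator found there also governs the other targets covered by (7).

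All expansions hold at each fixed distribution, and we claim no uniform rate or computational efficiency. Label-free weights designed only for a single target other than the mean, or only for a restricted conditional model, remain to be classified.
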